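# Fixing Must-Link Sets in Advance for Accordant Clustering: A Price of Three and a $(\beta+2)$-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is $(r,t)$-accordant if at least $r$ predefined groups each have a $t$ fraction of their members in one cluster. The notion was introduced on the grounds that must-link constraints cannot replace it, since the members to be linked are not known beforehand. We determine what it costs to choose them beforehand anyway. In polynomial time one can draw must-link sets whose expected $k$-means cost is at most 3 times the accordant cost, for every set of centers of every size. The constant 3 is optimal for all $r$ and $t$, already on the line. The construction also turns any $\beta$-approximation for ordinary $k$-means into a $(\beta+2)$-approximation for accordant $k$-means. It extends to fractional fair $k$-means and sparse Wasserstein barycenters, where it improves the best known ratio from $2\beta+1+\epsilon$ to $\beta+2$.

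## 1 Introduction

Data is often divided into groups before anyone clusters it. Patients belong to treatment arms, and transactions belong to spending categories. An analyst who wants to act on a treatment needs a cluster that holds most of its patients, since a group scattered over many clusters supports no single conclusion. Dhurandhar, Ackerman and Wang [6] formalized this need as *accordant clustering*.

A simple way to meet the requirement is to pick enough members of enough groups, declare that they must stay together, and then cluster. The authors of [6] argue against this, because the right members depend on the clusters and an early choice may miss a much better one. This is how they distinguish their framework from semi-supervised clustering. They also suggest, as a difficult direction, looking for a metric that builds the constraint in.

Their argument raises a quantitative question: *how much is lost if the linked members are chosen well, but before anything is known about the centers, including their number?* The same choice must then serve an analyst who asks for five clusters and one who asks for five hundred.

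We show that, for a randomized choice, the answer is exactly a factor of 3. The choice is read off from one Euclidean projection. This projection also yields a displaced copy of the data whose unconstrained cost, plus a constant, is always within a factor 3 of the accordant cost. We first analyze the projection and derive an approximation algorithm for every $k$, $r$, $t$ and dimension. We then prove that 3 cannot be improved, and that a list of only $q$ choices achieves $3+2/q$. Lastly, we apply the method to fair clustering and Wasserstein barycenters, lowering the best known ratio in arbitrary dimension from about $8.39$ to below $5.70$.

## 2 Clustering Framework

We recall accordant clustering and define the price of an early choice.

### 2.1 Formal Framework and Definitions

The data is a vector $x=(x_1,\dots,x_N)$ of points in $\mathbb R^d$, with repetitions allowed. The groups $X_1,\dots,X_m$ partition the index set $[N]$. Fix $1\le r\le m$ and $t\in(0,1]$, and put $s_g=\lceil t|X_g|\rceil$. Statements about running time assume rational input.

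**Definition 2.1 (Accordant clustering [6]).** A clustering is *$(r,t)$-accordant* if, for at least $r$ distinct groups $X_g$, some cluster contains at least $s_g$ members of $X_g$.

An assignment of the points to a finite set is accordant if its fibers form an accordant clustering. Center sets $C\subset\mathbb R^d$ are finite and nonempty. An assignment to $C$ is a vector $a\in C^N$, and its cost is $\|x-a\|^2$, where
$$\langle a,a'\rangle=\sum_i a_i\cdot a_i',\qquad \|a\|^2=\langle a,a\rangle .$$
Let $\Phi_A(C)$ be the least cost of an accordant assignment to $C$. For any data $y$, let $\Phi(y,C)=\sum_j\min_{c\in C}|y_j-c|^2$ be its ordinary cost.

The accordant $k$-means problem asks for $\mathrm{OPT}_k=\min_{|C|\le k}\Phi_A(C)$. We thus allow fewer than $k$ clusters. This makes no difference when $k-r$ is at most $N$ minus the sum of the $r$ largest $s_g$, since clusters can then be split until there are exactly $k$.

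**Definition 2.2 (Linking).** A *linking* $L$ consists of $r$ sets $S_g\subseteq X_g$, taken from distinct groups, with $|S_g|=s_g$. We regard it as a partition of $[N]$ whose other blocks are singletons.

For a partition $P$, let $\Phi_P(C)$ be the least cost of an assignment to $C$ that is constant on each block. Thus $\Phi_L$ is a must-link cost, and $\Phi_A(C)=\min_L\Phi_L(C)$.

The *centroid vector* $z_P$ has as its $i$-th entry the centroid of the block containing $i$. The residual $u_P=x-z_P$ sums to zero on each block, so it is orthogonal to every vector that is constant on blocks. For every such vector $a$,
$$\langle x,u_P\rangle=\|u_P\|^2,\qquad \|x-a\|^2=\|u_P\|^2+\|z_P-a\|^2. \tag{1}$$
Minimizing over such $a\in C^N$ gives
$$\Phi_P(C)=\|u_P\|^2+\Phi(z_P,C). \tag{2}$$

**Definition 2.3 (Price).** A random linking $L$ has *price at most $\kappa$* if $\mathbb E\,\Phi_L(C)\le\kappa\,\Phi_A(C)$ for every $C$. More generally, a *surrogate* is a function
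$$F(C)=\Delta+\sum_j\omega_j\min_{c\in C}|y_j-c|^2,$$
with finitely many points $y_j$, weights $\omega_j\ge0$ and a constant $\Delta$. It has price at most $\kappa$ if $\Phi_A(C)\le F(C)\le\kappa\,\Phi_A(C)$ for every $C$.

By (2), $\mathbb E\,\Phi_L$ is a surrogate. A lower bound for surrogates therefore applies to random linkings too.

**Fixed centers:** Once the centers are known, the best linking is easy to find. This is the assignment step of the Akmeans algorithm [6], with its $r$ pairs taken from distinct groups.

**Lemma 1.** *Given $C$, an accordant assignment of cost $\Phi_A(C)$ can be found in polynomial time.*

*Proof.* The penalty of sending $x_i$ to $c$ is $|x_i-c|^2-\min_{c'\in C}|x_i-c'|^2\ge 0$. An assignment costs $\Phi(x,C)$ plus the sum of its penalties. For each group $g$ and center $c$, add the $s_g$ smallest penalties in the group, and let $\pi_g$ be the least of these sums over $c$. Every accordant assignment pays at least the sum of the $r$ smallest $\pi_g$. Using the corresponding sets and centers, and sending all other points to their nearest centers, pays exactly this amount. ∎

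### 2.2 Contrast with Other Approaches

The guarantee in [6] assumes clusterable data. General frameworks for constrained $k$-means [3, 7], combined with Lemma 1, need no such assumption and give ratio $1+\epsilon$. However, they take time exponential in $k$.

Accordance is preserved when clusters are merged. For such constraints, Arutyunova and Schmidt [2] observed that the nesting technique of Lin et al. [11] combines a cheap feasible partition with an unconstrained solution at a constant loss. For fractional fair $k$-means, Song, Mo and Ding [12] run a $\beta$-approximation on the centroids of a cheap feasible solution and obtain ratio $1+4\beta+\epsilon$. The upper bound of 5 for $q=1$ in Theorem 4 is essentially their calculation.

The closest work is that of Cheng, Mo, Song and Ding [4]. They obtain ratio $2\beta+1+\epsilon$ for fractional clustering under homogeneous linear constraints, including fair $k$-means and sparse barycenters. They also show that ratio $3-\delta$ is NP-hard for fair $k$-means on the line. Their idea is to add a *drift* term, the total squared displacement of the points, to the cost of a fine clustering. First-order optimality then controls the cross term that arises in merging. Our objective is a regularized cost of this kind, and Lemma 4 and Theorem 4 use optimality in the same way.

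**Where does the improvement come from?** In [4], the $k$-means algorithm is run on the centroids of the fine clusters. We run it on the displaced points themselves, so the loss from merging is not multiplied by $\beta$. This calls for a larger weight on the drift, which we can afford because we optimize over a larger set, a polytope of doubly stochastic matrices. The resulting problem is a single convex quadratic program. It needs no candidate centers, of which [4] uses $N^{O(\beta/\epsilon)}$ in high dimension. Without the clustering constraint, it is a barycentric transport problem of the kind studied by Gozlan and Juillet [9].

## 3 Projected $k$-means

We introduce $N$ *slots*, and send the points to them by a random accordant assignment under which each slot receives one point on average. Any clustering of the slots then induces an accordant clustering of the points.

### 3.1 Description

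Let $\mathcal M$ be the set of $N\times N$ doubly stochastic matrices $M$ for which there are numbers $p_{gj}\ge0$ and $b_{ij}\ge 0$ satisfying
$$
\begin{aligned}
&\sum_{j}p_{gj}\le1\ \text{ for all } g, &&\sum_{g,j}p_{gj}=r,\\
&\sum_{i\in X_g}b_{ij}=s_g\,p_{gj}\ \text{ for all } g,j,\qquad &&b_{ij}\le\min\{p_{gj},M_{ij}\}\ \text{ for all } g,\ j,\ i\in X_g .
\end{aligned}\tag{3}
$$
Here $M_{ij}$ is the probability that point $i$ goes to slot $j$. The number $p_{gj}$ is the probability that group $g$ is selected and its linked set goes to slot $j$. The number $b_{ij}$ is the probability that, in addition, $i$ belongs to this set.

The slots have centroids $y(M)_j=\sum_iM_{ij}x_i$. The set $K=\{y(M):M\in\mathcal M\}$ is a polytope, and the algorithm projects a dilated copy of the data onto it.

> **Algorithm 1: Projected $k$-means**, with rational parameter $\beta\ge1$.
>
> 1. Find $M\in\mathcal M$ minimizing $\|(1+1/\beta)\,x-y(M)\|^2$. Put $y=y(M)$ and $\Delta=\|x\|^2-\|y\|^2$.
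> 2. Run a $\beta$-approximation for ordinary $k$-means on $y_1,\dots,y_N$, obtaining centers $C$.
> 3. Output the best accordant assignment of the original points to $C$.

Since $M$ is doubly stochastic, every $a\in(\mathbb R^d)^N$ satisfies
$$\sum_{i,j}M_{ij}|x_i-a_j|^2=\|x\|^2-2\langle y,a\rangle+\|a\|^2=\|y-a\|^2+\Delta. \tag{4}$$
Taking $a=y$ shows that $\Delta$ is the total scatter within the slots. Up to scaling and an additive constant, the objective in Step 1 equals $\Delta+(\beta+1)\|x-y\|^2$. The dilation therefore balances scatter against displacement, and the choice of origin is irrelevant. Note that Step 1 does not involve $k$.

### 3.2 Correctness and Time Complexity

We need $K$ to be large enough to represent every accordant clustering, and small enough that each of its points gives an upper bound on the accordant cost.

**Lemma 2.** *The centroid vector of every accordant clustering belongs to $K$.*

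*Proof.* Put $M_{ij}=1/|B|$ if $i$ and $j$ lie in the same cluster $B$, and $M_{ij}=0$ otherwise. This matrix is doubly stochastic, and $y(M)$ is the centroid vector. Choose a linking each of whose sets $S_g$ lies in some cluster $B_g$. For these $g$, put $p_{gj}=b_{ij}=1/|B_g|$ when $j\in B_g$ and $i\in S_g$. Set all other $p_{gj}$ and $b_{ij}$ to zero. Then (3) holds. ∎

In particular $K$ is nonempty, since the clustering with one cluster is accordant.

**Lemma 3.** *From $M\in\mathcal M$ and a solution of (3), one can sample in polynomial time a linking $L$ such that, with $y=y(M)$ and $\Delta=\|x\|^2-\|y\|^2$,*
$$\Phi_A(C)\le\mathbb E\,\Phi_L(C)\le\Phi(y,C)+\Delta\qquad\text{for every }C.$$

*Proof.* Given numbers in $[0,1]$ with integer sum $s$, systematic sampling draws a set of exactly $s$ indices with these inclusion probabilities. It lays half-open intervals of the given lengths end to end, and selects those containing one of $U,U+1,\dots,U+s-1$, for $U$ uniform in $[0,1)$.

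Draw $r$ groups with inclusion probabilities $p_g=\sum_jp_{gj}$. For each selected group, draw a slot $j$ with probability $p_{gj}/p_g$. Then draw a set $S_g$ of $s_g$ members with inclusion probabilities $b_{ij}/p_{gj}$, and send it to slot $j$. All these draws are possible by (3). The sets $S_g$ form $L$.

Point $i$ is linked and sent to $j$ with probability $b_{ij}$. It is unlinked with probability $1-\sum_jb_{ij}=\sum_j(M_{ij}-b_{ij})$. In that case, send it to $j$ with probability proportional to $M_{ij}-b_{ij}$. Its slot $\sigma(i)$ then satisfies $\Pr[\sigma(i)=j]=M_{ij}$.

Given $C$, let $a_j$ be a center nearest to $y_j$. The assignment $i\mapsto a_{\sigma(i)}$ is constant on the sets of $L$, so it costs at least $\Phi_L(C)\ge\Phi_A(C)$. By (4), its expected cost is $\Phi(y,C)+\Delta$. ∎

Step 1 is a convex quadratic program with $O(N^2)$ variables and linear constraints, so it can be solved exactly in polynomial time [10]. Step 3 is Lemma 1. Apart from its one call to $k$-means, Algorithm 1 is deterministic and polynomial in the input size, including $k$, $m$ and $d$.

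## 4 Qualitative Guarantees

### 4.1 Upper Bounds

Both upper bounds follow from one property of the projection.

**Lemma 4.** *Let $K$ be a nonempty compact convex set in a real inner product space, let $\beta>0$, and let $y$ be the point of $K$ nearest to $(1+1/\beta)x$. Put $v=x-y$ and $\Delta=\|x\|^2-\|y\|^2$. For every $z\in K$, with $u=x-z$,*
$$\Delta+\beta\big(\|v\|^2-2\langle u,v\rangle\big)\le2\langle x,u\rangle-(\beta+1)\|v\|^2 .$$

*Proof.* The nearest point satisfies $\langle(1+1/\beta)x-y,\ z-y\rangle\le0$. After multiplication by $\beta$, this reads $\langle x+\beta v,\ v-u\rangle\le0$, or
$$\langle x,v\rangle\le\langle x,u\rangle+\beta\langle u,v\rangle-\beta\|v\|^2 .$$
Substitute this into $\Delta=2\langle x,v\rangle-\|v\|^2$ and rearrange. ∎

**Theorem 1.** *Perform Step 1 with $\beta=1$, and draw $L$ as in Lemma 3. Then, for every center set $C$,*
$$\Phi_A(C)\ \le\ \mathbb E\,\Phi_L(C)\ \le\ \Phi(y,C)+\Delta\ \le\ 3\,\Phi_A(C).$$

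*Proof.* Only the last inequality remains. Let $a\in C^N$ be an optimal accordant assignment, and let $z$ be the centroid vector of its clustering. By Lemma 2, $z\in K$. Put $u=x-z$, $w=z-a$ and $v=x-y$. By (1), $\langle x,u\rangle=\|u\|^2$ and $\Phi_A(C)=\|u+w\|^2=\|u\|^2+\|w\|^2$. Since $y-a=u+w-v$, Lemma 4 gives
$$
\begin{aligned}
\Phi(y,C)+\Delta&\le\|u\|^2+\|w\|^2-2\langle w,v\rangle+\big(\|v\|^2-2\langle u,v\rangle+\Delta\big)\\
&\le3\|u\|^2+\|w\|^2-2\langle w,v\rangle-2\|v\|^2\\
&=3\|u\|^2+\tfrac32\|w\|^2-2\|v+\tfrac12w\|^2\ \le\ 3\,\Phi_A(C).\qquad ∎
\end{aligned}
$$

The guarantee for $L$ survives the later addition of any points outside the groups, since these add the same amount to $\Phi_L$ and $\Phi_A$.

The theorem also gives one answer to the question in [6] about a metric. Collapse each set of $L$ to its centroid. In the resulting random pseudometric, every nearest-center clustering with consistent tie-breaking is accordant. By (2), its cost on the original data is $\Phi_L(C)$.

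When the $k$-means step is only approximate, tuning the dilation makes the loss additive.

**Theorem 2.** *For every rational $\beta\ge1$, Algorithm 1 returns an $(r,t)$-accordant clustering with at most $k$ clusters and cost at most $(\beta+2)\,\mathrm{OPT}_k$.*

*Proof.* Let $z\in K$ be the centroid vector of an optimal accordant clustering. Put $u=x-z$ and $v=x-y$, so that $\langle x,u\rangle=\|u\|^2=\mathrm{OPT}_k$. The vector $z$ has at most $k$ distinct entries. Hence Step 2 finds $C$ with
$$\Phi(y,C)\le\beta\|y-z\|^2=\beta\|u-v\|^2.$$
By Lemmas 3 and 4,
$$\Phi_A(C)\le\beta\|u\|^2+\beta\big(\|v\|^2-2\langle u,v\rangle\big)+\Delta\le(\beta+2)\|u\|^2.\qquad ∎$$

Ordinary $k$-means is solvable exactly on the line [13] and has a polynomial-time approximation scheme in every fixed dimension [5, 8]. In arbitrary dimension it has a randomized $(3+\ln2+\epsilon)$-approximation [1]. We obtain the following corollary.

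**Corollary 1.** *For all $k$, $r$ and $t$, and every fixed $\epsilon>0$, accordant $k$-means can be approximated in polynomial time within $3$ on the line, within $3+\epsilon$ in fixed dimension, and, with high probability, within $5+\ln2+\epsilon$ in arbitrary dimension.*

### 4.2 A Matching Lower Bound

No way of linking, moving or reweighting the data has a smaller worst-case price.

**Theorem 3.** *For every $t\in(0,1]$ and $1\le r\le m$, there is a dataset on the line with $m$ groups on which every surrogate, and hence every random linking, has price at least $3-2r/m$.*

*Proof.* Fix an integer $h\ge1$, and give each group $n=\lfloor2h/t\rfloor$ points. Since $2h-1<tn\le2h$, we have $s_g=2h$. Group $g$ has $h$ points at $4g-1$ and $h$ points at $4g+1$. Its other points lie in $Z=\{-3,-6,\dots,-3\lceil2/t\rceil\}$, with at most $h$ of them at each location.

For $J\subseteq[m]$, put
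$$C_J=Z\cup\{2,6,\dots,4m+2\}\cup\{4g:g\in J\}\cup\{4g\pm1:g\in[m]\setminus J\}.$$
We use three estimates.

1. $\Phi_A(C_\emptyset)\ge4hr$. Each center of $C_\emptyset$ is at distance less than 2 from at most one location of any given group. So in each linked set, at least $h$ points pay at least 4.
2. $\Phi_A(C_{[m]})\ge2hm$. Each point at $4g\pm1$ is at distance at least 1 from every center.
3. $\Phi_A(C_J)\le2hr$ if $|J|=r$. For $g\in J$, send the points at $4g\pm1$ to $4g$. Every other point lies on a center.

Let $F$ be a surrogate with $F\ge\Phi_A$. For a point of $[4g-2,4g+2]$, the distance to $C_J$ depends only on whether $g\in J$, because both endpoints are always centers. For a point outside $[2,4m+2]$, it does not depend on $J$. Hence $F(C_J)=F(C_\emptyset)+\sum_{g\in J}\delta_g$ for some numbers $\delta_g$.

The average of $F(C_J)$ over the sets $J$ of size $r$ is therefore
$$\Big(1-\frac rm\Big)F(C_\emptyset)+\frac rm\,F(C_{[m]})\ \ge\ \Big(1-\frac rm\Big)4hr+2hr=\Big(3-\frac{2r}m\Big)2hr .$$
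Some $J$ attains at least this average, and the third estimate completes the proof. ∎

Letting $m$ grow shows that the worst-case price is exactly 3 for every $r$ and $t$. The number of centers used does not depend on $h$, so the bound holds even when a bound $k\ll N$ is known in advance.

### 4.3 Short Lists of Linkings

An analyst may prefer to try a few fixed linkings and keep the best. We bound the loss for any nonempty family $\mathcal P$ of partitions, writing $\Phi_{\mathcal P}=\min_{P\in\mathcal P}\Phi_P$. This covers every constraint on clusterings that is preserved by merging. For the family of linkings, $\Phi_{\mathcal P}=\Phi_A$.

**Theorem 4.** *Let $q\ge1$ be an integer.*

*(a) For every dataset and family $\mathcal P$, there are $P_1,\dots,P_q\in\mathcal P$ with*
$$\frac1q\sum_{j=1}^q\Phi_{P_j}(C)\le\Big(3+\frac2q\Big)\Phi_{\mathcal P}(C)\qquad\text{for every }C.$$

*(b) For general families the constant $3+2/q$ is optimal, even if the average is replaced by the minimum.*

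*(c) For the family of linkings, the constant cannot be less than $3+2/(4q+1)$, again even with the minimum.*

*Proof.* (a) Choose the list, with repetitions allowed, so that its residuals $u_j=u_{P_j}$ minimize
$$(q+2)\sum_j\|u_j\|^2+\sum_{i<j}\langle u_i,u_j\rangle .$$
Put $v=\frac1q\sum_ju_j$ and $W=\frac1q\sum_j\|u_j\|^2$. Given $C$, let $T\in\mathcal P$ and an assignment $a$ constant on its blocks attain $\Phi_{\mathcal P}(C)$. Write $x-a=u+w$, where $u=u_T$ and $w=z_T-a$ are orthogonal.

By (2), $\Phi_{P_j}(C)\le\|u_j\|^2+\|x-u_j-a\|^2$. Averaging gives
$$\frac1q\sum_j\Phi_{P_j}(C)\le\|x-a\|^2+2\big(W-\langle v,u+w\rangle\big). \tag{5}$$
Replacing $P_j$ by $T$ does not improve the list, so
$$(q+2)\|u_j\|^2+\langle u_j,qv-u_j\rangle\le(q+2)\|u\|^2+\langle u,qv-u_j\rangle .$$
Averaging over $j$ gives $(q+1)W+q\|v\|^2\le(q+2)\|u\|^2+(q-1)\langle u,v\rangle$. Hence
$$
\begin{aligned}
(q+1)\big(W-\langle v,u+w\rangle\big)&\le(q+2)\|u\|^2-\langle v,\,2u+(q+1)w\rangle-q\|v\|^2\\
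&\le(q+2)\|u\|^2+\frac{\|2u+(q+1)w\|^2}{4q}\\
&=\frac{(q+1)^2}{q}\Big(\|u\|^2+\frac14\|w\|^2\Big).
\end{aligned}
$$
So the right side of (5) is at most $\big(1+2(q+1)/q\big)\|x-a\|^2$, as claimed.

(b) Let $e_0,\dots,e_q\in\mathbb R^q$ be unit vectors with pairwise inner products $-1/q$. For integers $n_0,\dots,n_q$ with sum zero,
$$\Big|\sum_l n_le_l\Big|^2=\Big(1+\frac1q\Big)\sum_l n_l^2. \tag{6}$$
Let $\Lambda$ be the full-rank lattice of all vectors $2\sum_l n_le_l$ with such coefficients. The coset $\Lambda+2e_j$ does not depend on $j$, and by (6) it differs from $\Lambda$. The data consists of the points of $\Lambda\cup(\Lambda+2e_0)$ in the ball of radius $R$ about the origin.

For $0\le j\le q$, let $T_j$ consist of the pairs $\{\lambda,\lambda+2e_j\}$, $\lambda\in\Lambda$, that lie in the ball, together with singletons. The singletons are within distance 2 of the boundary, so there are $o(N)$ of them as $R\to\infty$. Put $\mathcal P=\{T_0,\dots,T_q\}$.

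A list of length $q$ omits some $T_j$. Let $C$ be the part of $\Lambda+e_j$ in the ball of radius $R+1$. It contains the midpoint of each pair of $T_j$ and a point at distance 1 from each singleton. Thus $\Phi_{T_j}(C)\le N$.

For $i\ne j$, a pair of $T_i$ has its midpoint in $\Lambda+e_i$. The difference between this midpoint and any center is $\sum_l n_le_l$, where the $n_l$ are integers with sum zero and $n_i,n_j$ are odd. By (6), its squared length is at least $2+2/q$. By (1), the pair costs at least $2+2(2+2/q)$. Hence $\Phi_{T_i}(C)\ge(3+2/q)(N-o(N))$ for every $i\neq j$.

(c) Take $r=1$, any $t>1/2$, and $q+1$ groups $\{10g-1,10g+1\}$ on the line. A linking selects one group, so a list of length $q$ omits some group $g_0$. Put $\xi=1/(2q)$. Place centers at $10g_0$, and at $10g\pm(1+\xi)$ for all $g\ne g_0$.

Linking $g_0$ costs $2+2q\xi^2$. Linking any other group costs $(2+\xi)^2-\xi^2=4+4\xi$ more. The ratio is
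$$1+\frac{4+4\xi}{2+2q\xi^2}=3+\frac2{4q+1}.\qquad ∎$$

Thus a list of $\Theta(1/\epsilon)$ linkings is necessary and sufficient for a factor of $3+\epsilon$, whatever the number of points and groups.

## 5 Application to Fair Clustering and Barycenters

Theorem 2 used little about accordance beyond the polytope $\mathcal M$. We now carry it over to the problems studied in [4].

Let the points have weights $\omega_i>0$. Let $\Gamma\subseteq\mathbb R^N_{\ge0}$ be a cone given by a list of homogeneous linear inequalities. A *feasible fractional clustering* with centers $C$ consists of masses $f_{ic}\ge0$ with $\sum_cf_{ic}=\omega_i$, such that each column $(f_{ic})_i$ lies in $\Gamma$. Its cost is $\sum_{i,c}f_{ic}|x_i-c|^2$. We assume that one exists, which is equivalent to $\omega\in\Gamma$.

In *fair $k$-means*, $\Gamma$ bounds the share of each group in a cluster from above and below. In the *$k$-sparse Wasserstein barycenter* problem, the groups are the input probability distributions, and $\Gamma$ requires them to contribute equal mass. The columns then describe transport plans to a common distribution on at most $k$ points [4, Section 1.1].

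**Theorem 5.** *Given a $\beta$-approximation for weighted $k$-means, one convex quadratic program and one call to that algorithm produce a feasible fractional clustering with at most $k$ centers and at most $\beta+2$ times the optimal cost.*

*Proof.* Use the inner product $\langle a,a'\rangle=\sum_i\omega_i\,a_i\cdot a_i'$. Let $\mathcal M$ consist of the $N\times N$ matrices with all columns in $\Gamma$ whose $i$-th row and $i$-th column both sum to $\omega_i$, for every $i$. It contains $\omega\omega^{\top}/\sum_i\omega_i$. Put $y(M)_j=\omega_j^{-1}\sum_iM_{ij}x_i$ and $K=\{y(M):M\in\mathcal M\}$.

Perform Steps 1 and 2 of Algorithm 1, giving $y_j$ the weight $\omega_j$. Let $a_j\in C$ be nearest to $y_j$, and output $f_{ic}=\sum_{j:\,a_j=c}M_{ij}$. This is feasible because $\Gamma$ is closed under addition. Identity (4) holds with the weighted inner product, so the cost is $\|y-a\|^2+\Delta$.

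Let $f^*$ be any feasible fractional clustering with at most $k$ clusters. Discard its empty clusters, and let $W_c$ and $\mu_c$ be the mass and centroid of cluster $c$. Its cost is at least
$$V=\sum_{j,c}f^*_{jc}|x_j-\mu_c|^2 .$$
Define $M^*_{ij}=\sum_cf^*_{ic}f^*_{jc}/W_c$. This matrix has the required row and column sums, and its columns are nonnegative combinations of those of $f^*$. Hence $z=y(M^*)$ lies in $K$, and $\omega_jz_j=\sum_cf^*_{jc}\mu_c$.

Put $u=x-z$ and $v=x-y$. Every $e\in(\mathbb R^d)^N$ satisfies
$$\langle e,u\rangle=\sum_{j,c}f^*_{jc}\;e_j\cdot(x_j-\mu_c).$$
Since $\sum_jf^*_{jc}(x_j-\mu_c)=0$ for each $c$, taking $e=x$ gives $\langle x,u\rangle=V$. Taking $e=v$ gives
$$\sum_{j,c}f^*_{jc}|y_j-\mu_c|^2=V-2\langle u,v\rangle+\|v\|^2 .$$
The left side is at least the weighted $k$-means optimum of $y$. By Lemma 4, our cost is therefore at most
$$\beta V+\beta\big(\|v\|^2-2\langle u,v\rangle\big)+\Delta\le(\beta+2)V.\qquad ∎$$

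The table compares the resulting ratios, using the same $k$-means algorithms in both columns.

| Setting | Ratio from [4] | Theorem 5 |
|---|---|---|
| Any $\beta$-approximation | $2\beta+1+\epsilon$ | $\beta+2$ |
| Arbitrary dimension | $7+2\ln2+\epsilon\approx8.386$ | $5+\ln2+\epsilon\approx5.693$ |
| Fixed dimension | $3+\epsilon$ | $3+\epsilon$ |
| The line | $3+\epsilon$ | $3$ |

For every $\delta>0$, ratio $3-\delta$ for fractional fair $k$-means on the line is NP-hard [4, Theorem 7]. Theorem 5 attains this threshold exactly. In particular, its additive constant 2 cannot be replaced by a smaller one valid for all $\beta$, unless P = NP.

## 6 Discussion

The members that should represent a group do depend on the centers, as argued in [6]. For the $k$-means objective, knowing the centers is worth a factor of exactly 3 in the worst case over the best randomized advance choice. One projection computes a choice with this price. With a different dilation, it reduces both accordant and fractional fair $k$-means to ordinary $k$-means at an additive loss of 2 in the ratio.

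Our lower bounds for accordant clustering concern choices made before the centers are known, and are not hardness results. Theorem 4(a) asserts only that a short list exists. For linkings, the optimal constant for a list of length $q$ lies between $3+2/(4q+1)$ and $3+2/q$, and we have not determined it, even for $q=1$. Finally, the projection has quadratically many variables, so a sparser formulation would be needed for very large datasets.
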